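# Sharp High-Confidence Bounds for Model Selection from Observed Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well one of $N$ candidates with losses in $[0,1]$ can be selected from $n$ i.i.d. examples with confidence $1-\delta$. Let $r=\ln N$ and $t=\ln(1/\delta)$, with $\delta\le 1/4$ and $1\ll r+t\ll n$. For fixed predictors, the minimax excess risk times $\sqrt{2n}$ is asymptotic to $\sqrt r+\sqrt t$ when $r\ge 9t$, and to $2\sqrt{t+r/3}$ otherwise. One penalized rule attains this value without knowing $\delta$. Picking the smallest loss gives $\sqrt{r+t}+\sqrt t$, and so needs up to $9/8$ times as many examples. When $N\to\infty$, Hedge with a uniform prior does no better under any data dependent learning rate. For sequential learning algorithms compared by their total generalization risk, picking the smallest loss is asymptotically minimax, and the value is $2\sqrt{r+t}$.

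## 1 Introduction

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent examples from an unknown distribution, and let $L$ be a loss with values in $[0,1]$. We run $N$ learning algorithms on this sequence. In round $i$, algorithm $k$ suffers the loss $\ell_{ik}=L(\mathcal A_k(Z_1^{i-1};X_i),Y_i)$. Its cumulative loss and its average generalization risk are

$$\hat L_m(k)=\sum_{i=1}^m\ell_{ik},\qquad \mu_n(k)=\frac1n\sum_{i=1}^n\mathbf E_{Z_i}\ell_{ik}.$$

A *selector* is a possibly randomized function $\hat k$ of the data. Its excess risk is $\mu_n(\hat k)-\min_k\mu_n(k)$. If the algorithms ignore their training data, we call them *fixed predictors*, and $\mu_n(k)$ is then the ordinary risk $R_k$.

Zhang [17] bounded $\mu_n(k)$ in terms of $\hat L_n(k)$. One of his motivations, following [4], was to select the algorithm with the smallest total loss. He also analyzed Hedge with a learning rate chosen after the data are seen. His inequality for a single algorithm has the optimal exponent, but this does not show that the resulting selection guarantees are optimal. Our aim is to determine how far they can be improved.

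The *accuracy* of a rule on a class of problems is the least $\varepsilon$ such that, on every problem in the class, the excess risk is at most $\varepsilon$ with probability at least $1-\delta$. Write $r=\ln N$ and $t=\ln(1/\delta)$. All asymptotic statements concern sequences with

$$N\ge2,\qquad \delta\le\tfrac14,\qquad r+t\to\infty,\qquad (r+t)/n\to0. \tag{1}$$

Define

$$B(r,t)=\begin{cases}\sqrt r+\sqrt t,& r\ge 9t,\\ 2\sqrt{t+r/3},& r<9t.\end{cases}$$

We prove the following values, each up to a factor $1+o(1)$.

| Candidates | Rules | Best accuracy times $\sqrt{2n}$ |
|---|---|---|
| Fixed predictors | All selectors | $B(r,t)$ (Theorems 2 and 3) |
| Learning algorithms | All selectors | $2\sqrt{r+t}$ (Theorem 4) |
| Fixed predictors, $N\to\infty$ | Rules monotone in the cumulative loss | $\sqrt{r+t}+\sqrt t$ (Theorem 5) |

The last two values are those given by the arguments of [17], and the new part is their optimality. The first is our main result. It is strictly smaller than both, and it changes form at $N=\delta^{-9}$. The optimal rule uses a penalty computed from the covariance of the losses. Intuitively, a large family of weakly correlated candidates contains members that look good by luck, and these should be discounted against an isolated candidate.

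The order $\sqrt{(r+t)/n}$ is classical. Sharp or explicit constants are known for online regret [6] and for expected excess risk [2, 12]. For independent experts with binary losses, following the leader is exactly minimax in expectation [13]. Distribution dependent error exponents for empirical risk minimization appear in [11]. These results do not give the leading constant for correlated candidates when $r$ and $t$ are comparable.

## 2 Probability inequalities for penalized maxima

We first construct the penalty for Gaussian noise, and then pass to bounded variables.

### 2.1 Gaussian vectors

Fix $v_1,\dots,v_{2N}$ in the unit ball of $\mathbb R^d$, with $v_{N+k}=-v_k$. Let $g$ be a standard Gaussian vector, and put

$$a=\sqrt{2\ln(2N)},\qquad \omega=1+\sqrt{\ln(a^2+2)},\qquad \phi(s)=\begin{cases}a,&0\le s\le a/2,\\ s+a^2/(4s),&s\ge a/2.\end{cases}$$

For a distribution $p$ on the indices and $j\sim p$ independent of $g$, define

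$$J_p(\sigma)=I(j;\,v_j+\sigma g),\qquad \Psi(p)=\int_0^\infty J_p(\sigma)\,d\sigma,$$

where $I$ is mutual information. Liu [14] uses related information integrals to bound Gaussian suprema up to universal constants. Here we need exact constants.

We have $0\le J_p(\sigma)\le\min\{a^2/2,\,1/(2\sigma^2)\}$, and hence $\Psi(p)\le a$. Also, $J_p$ is a continuous concave function of $\sigma^{-2}$, since its derivative in that variable is half the minimum mean square error [9].

Suppose that $p=\sum_{l=1}^m\alpha_lp_l$ is a mixture. By the chain rule, $J_p(\sigma)-\sum_l\alpha_lJ_{p_l}(\sigma)$ is the information that $v_j+\sigma g$ carries about the label $l$. This lies between $0$ and $\min\{\ln m,1/(2\sigma^2)\}$, so

$$0\le\Psi(p)-\sum_l\alpha_l\Psi(p_l)\le\sqrt{2\ln m}. \tag{2}$$

We also use Talagrand's inequality $W_2^2(\nu,\mathcal N(0,I))\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$ [16]. Expanding both sides shows that a random vector $U$ with finite second moment and finite differential entropy $h(U)$ can be coupled with $g$ so that

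$$\mathbf E\langle U,g\rangle\ge d+h(U)-h(g). \tag{3}$$

Given $p$ and $q$, let $P_\sigma$ be the law of $v_j+\sigma g$ with $j\sim p$, and define $Q_\tau$ from $q$ in the same way. Put

$$K(\sigma,\tau)=\max\{\mathbf E\langle U,U'\rangle:\ U\sim P_\sigma,\ U'\sim Q_\tau\}-d\sigma\tau .$$

The next lemma is a relative of the evolution variational inequality for the heat flow [1].

**Lemma 1.** *Consider a polygonal path from $(\sigma_0,\tau_0)$ to $(\sigma_1,\tau_1)$, with $\sigma_0>0$ and $\tau_0\ge0$, along which both coordinates are nondecreasing. Then*

$$K(\sigma_0,\tau_0)\le K(\sigma_1,\tau_1)+\int\big(J_q(\tau)-J_p(\sigma)\big)(\sigma\,d\tau-\tau\,d\sigma).$$

*Moreover, $K(\sigma,\tau)\le\frac12(\sigma/\tau+\tau/\sigma)$ for $\sigma,\tau>0$.*

*Proof.* Let $\sigma,\tau>0$, and take an optimal coupling $(U,U')$. Write $U'=v_k+\tau g'$, drawing $(k,g')$ from its conditional law given $U'$, conditionally independently of $U$. Data processing gives $I(k;U)\le J_q(\tau)$.

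Apply (3) to the law of $U/\sigma$ given each value of $k$. This produces a standard Gaussian $g''$, independent of $k$, with

$$\mathbf E\langle U/\sigma,g''\rangle\ge d+h(U/\sigma\mid k)-h(g)=d+J_p(\sigma)-I(k;U).$$

Since $v_k+\tau g''\sim Q_\tau$, optimality implies $\mathbf E\langle U,g'\rangle\ge\mathbf E\langle U,g''\rangle$. For $\tau'\ge\tau$, the coupling $(U,v_k+\tau'g')$ therefore shows that

$$K(\sigma,\tau')-K(\sigma,\tau)\ge\sigma(\tau'-\tau)\big(J_p(\sigma)-J_q(\tau)\big).$$

By symmetry, for $\sigma'\ge\sigma$,

$$K(\sigma',\tau)-K(\sigma,\tau)\ge\tau(\sigma'-\sigma)\big(J_q(\tau)-J_p(\sigma)\big).$$

Sum these inequalities along staircases that approximate the path. The sums converge to the line integral. The case $\tau_0=0$ follows by a limit, because $K$ is continuous and $J_p,J_q$ are bounded.

Finally, the Cauchy–Schwarz and arithmetic-geometric mean inequalities give

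$$\mathbf E\langle U,U'\rangle\le\sqrt{(1+d\sigma^2)(1+d\tau^2)}\le d\sigma\tau+\tfrac12(\sigma/\tau+\tau/\sigma).\qquad\square$$

A suitable path yields the key estimate. Its last term does not depend on $s$, which is why the penalty will not depend on $\delta$.

**Lemma 2.** *Let $j\sim p$ be independent of $g$, and let $k\sim q$ depend arbitrarily on $(j,g)$. For all $s\ge0$,*

$$\mathbf E\langle g+sv_j,v_k\rangle\le\phi(s)+\tfrac12\big(\Psi(q)-\Psi(p)\big).$$

*Proof.* Let $s>0$ and $u=1/s$. The left side is at most $K(u,0)/u$. Apply Lemma 1 to the path

$$(u,0)\to(u,u)\to(3u/2,u)\to(T+u/2,T)$$

and let $T\to\infty$. The upper bound on $K$ at the endpoint tends to $1$, so

$$\begin{aligned}\frac{K(u,0)}u\le{}& s+\int_0^u\big(J_q(\tau)-J_p(u)\big)d\tau+\int_u^{3u/2}\big(J_p(\sigma)-J_q(u)\big)d\sigma\\&+\frac12\int_u^\infty\big(J_q(\tau)-J_p(\tau+u/2)\big)d\tau\\={}&s+\tfrac12\big(\Psi(q)-\Psi(p)\big)+F_1(J_q)+F_1(J_p)+F_2(J_p),\end{aligned}$$

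where

$$F_1(J)=\frac12\int_0^u\big(J(\sigma)-J(u)\big)d\sigma,\qquad F_2(J)=\frac32\int_u^{3u/2}J(\sigma)\,d\sigma-\frac u2J(u).$$

Let $J$ be $J_p$ or $J_q$. Concavity gives a tangent bound

$$J(uy)\le J(u)+b(y^{-2}-1)\qquad(y>0),$$

and letting $y\to\infty$ shows that $b\le J(u)$. Use $J\le a^2/2$ for $y\le1/2$, and the tangent bound for $y\ge1/2$. This gives

$$F_1(J)\le\frac u4\Big(\frac{a^2}2-J(u)+b\Big),\qquad F_2(J)\le\frac u4\big(J(u)-b\big).$$

Thus $F_1(J_q)$ and $F_1(J_p)+F_2(J_p)$ are each at most $ua^2/8$. This proves the lemma for $s\ge a/2$.

The straight path from $(u,0)$ to $(T+u,T)$ gives $K(u,0)\le1+u\Psi(q)$ as $T\to\infty$. Divide by $u$ and let $u\to\infty$ to obtain

$$\mathbf E\langle g,v_k\rangle\le\Psi(q)\le a+\tfrac12\big(\Psi(q)-\Psi(p)\big).$$

This is the claim for $s=0$. The range $0<s<a/2$ follows because the left side is affine in $s$. $\square$

**Lemma 3.** *There is $c\in\mathbb R^{2N}$, with $c_{N+k}=c_k$, such that for all $j$ and all $s\ge0$,*

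$$f_j(s,c):=\mathbf E\max_k\big[\langle g+sv_j,v_k\rangle-c_k\big]+c_j\le\phi(s)+\omega .$$

*Proof.* First restrict $s$ to $\{0,1,\dots,s_0\}$, where $s_0=\lceil a^2\rceil$. Each $f_j(s,\cdot)$ is convex and continuous. By the minimax theorem,

$$\inf_c\max_{j,s}\big[f_j(s,c)-\phi(s)\big]=\sup_\pi\inf_c\mathbf E_{(j,s)\sim\pi}\big[f_j(s,c)-\phi(s)\big]. \tag{4}$$

Fix $\pi$, take $(j,s)$ independent of $g$, and let $p$ be the law of $j$. By Kantorovich duality, $\inf_c\mathbf E_\pi f_j(s,c)$ is the maximum of $\mathbf E\langle g+sv_j,v_k\rangle$ over couplings in which $k$ also has law $p$.

In such a coupling, let $p_s$ and $q_s$ be the laws of $j$ and $k$ given $s$. Both families average to $p$. Lemma 2 and (2) give

$$\mathbf E\big[\langle g+sv_j,v_k\rangle-\phi(s)\big]\le\tfrac12\mathbf E\big[\Psi(q_s)-\Psi(p_s)\big]\le\sqrt{\tfrac12\ln(s_0+1)} .$$

So (4) is less than $\omega-1$, and some $c$ satisfies $f_j(s,c)<\phi(s)+\omega-1$ on the grid. Exchanging each $c_k$ with $c_{N+k}$ preserves this property. By convexity, so does averaging the two vectors.

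For other values of $s$, note that $f_j(s,c)-s$ is nonincreasing in $s$. If $s\le s_0$, round down and use that $\phi$ is nondecreasing. If $s>s_0$, use $\phi(s_0)-s_0\le1/4$ and $s\le\phi(s)$. $\square$

For $z,c\in\mathbb R^N$, write

$$\Delta_j(z;c)=\max_k(z_k-c_k)-(z_j-c_j).$$

**Theorem 1.** *Let $G\sim\mathcal N(0,\Sigma)$ in $\mathbb R^N$, with $\Sigma_{kk}\le1$ for all $k$. There is $c=c(\Sigma)\in\mathbb R^N$, with $\max_kc_k-\min_kc_k\le a+\omega$, such that for all $j$ and all $\lambda>0$,*

$$\frac1\lambda\ln\mathbf E\,e^{\lambda\Delta_j(G;c)}\le\frac\lambda2+\phi\Big(\frac{3\lambda}2\Big)+\omega. \tag{5}$$

*Consequently, for all $j$ and all $t>0$,*

$$\Pr\big[\Delta_j(G;c)>\sqrt2\,B(\ln 2N,t)+\omega\big]\le e^{-t}.$$

*Proof.* Write $G_k=\langle g,v_k\rangle$. Let $c'$ be the vector from Lemma 3, and set $c=\frac23c'$. The bound on the range of $c$ follows from $c'_j-c'_k\le f_j(0,c')$.

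Fix $j$, and define

$$\Phi(\lambda,s,\theta)=\frac1\lambda\ln\mathbf E\exp\Big(\lambda\max_{k\le2N}\big[\langle g-sv_j,v_k\rangle-\theta(c'_k-c'_j)\big]\Big).$$

At $\lambda=0$ this means the expectation of the maximum. For Lipschitz $F$ and $\lambda\ge0$, the Boué–Dupuis formula ([5]; see [8, Lemma 1]) states that

$$\frac1\lambda\ln\mathbf Ee^{\lambda F(g)}=\sup_u\mathbf E\Big[F\Big(W_1+\lambda\int_0^1u_y\,dy\Big)-\frac\lambda2\int_0^1\|u_y\|^2dy\Big].$$

Here $W$ is Brownian motion, and $u$ ranges over square integrable progressively measurable processes. As in [3, 8], this writes $\Phi$ as a supremum of convex functions of $(\lambda,s,\theta)$. Hence

$$\Phi(\lambda,\lambda,\tfrac23)\le\tfrac13\Phi(3\lambda,0,0)+\tfrac23\Phi(0,\tfrac32\lambda,1).$$

Lemma 3, applied to the index of $-v_j$, gives $\Phi(0,\frac32\lambda,1)\le\phi(3\lambda/2)+\omega$. For the other term, let $\eta=\max(3\lambda,a)$. Using Jensen's inequality and then bounding the maximum by a sum, we get

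$$\Phi(3\lambda,0,0)\le\Phi(\eta,0,0)\le\frac{a^2}{2\eta}+\frac\eta2=\phi(3\lambda/2).$$

The factor $e^{-\lambda\langle g,v_j\rangle}$ in (5) shifts the mean of $g$ to $-\lambda v_j$. Thus the left side of (5) is at most $\lambda\|v_j\|^2/2+\Phi(\lambda,\lambda,\frac23)$, which proves (5).

For the tail bound, apply Markov's inequality. If $a^2\ge18t$, take $\lambda=\sqrt{2t}\le a/3$. Otherwise take $\lambda=\frac12\sqrt{a^2/3+2t}\ge a/3$. In both cases,

$$\lambda/2+\phi(3\lambda/2)+t/\lambda=\sqrt2\,B(a^2/2,t).\qquad\square$$

*Remark 1.* The vector $c'$ is specified by finitely many strict convex inequalities, which are continuous in $(c',\Sigma)$. Taking the first symmetric rational solution in a fixed enumeration makes $c(\Sigma)$ measurable.

### 2.2 Bounded vectors

We use Lindeberg's replacement method with a smoothed maximum, as in [7]. The errors must be multiplicative, since $\delta$ may be very small.

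**Lemma 4.** *Let $V_1,\dots,V_n$ be i.i.d. centered vectors in $[-2,2]^N$, and let $S=n^{-1/2}\sum_iV_i$. Let $G$ be a centered Gaussian vector with variances at most $1$, whose covariance differs from that of $V_1$ by at most $\zeta$ in each entry. There is an absolute constant $C$ such that, for all $c$, all $j$ and $0<\lambda\le\beta\le\sqrt n$,*

$$\frac1\lambda\ln\mathbf Ee^{\lambda\Delta_j(S;c)}\le\frac1\lambda\ln\mathbf Ee^{\lambda\Delta_j(G;c)}+\frac{\ln N}\beta+C\Big(\beta\zeta+\frac{\beta^2}{\sqrt n}\Big).$$

*Proof.* Put $\gamma=\lambda/\beta$ and $F(z)=\big(\sum_ke^{\beta(z_k-c_k-z_j+c_j)}\big)^\gamma$. Then $e^{\lambda\Delta_j}\le F\le N^\gamma e^{\lambda\Delta_j}$.

Fix $z$, and let $\langle\cdot\rangle$ denote the average over $k$ with weights proportional to $e^{\beta(z_k-c_k)}$. With $D_k=\beta(y_k-y_j)$, we have $F(z+y)=F(z)\psi(1)$, where $\psi(x)=\langle e^{xD}\rangle^\gamma$. For $x\in[0,1]$, differentiation gives

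$$|\psi'''(x)|\le12\gamma\langle e^{xD}\rangle^{\gamma-1}\langle|D|^3e^{xD}\rangle\le12\gamma\langle e^{|D|}\rangle\langle|D|^3e^{|D|}\rangle\le12\gamma\langle|D|^3e^{2|D|}\rangle .$$

The last two steps use Jensen's inequality and Chebyshev's association inequality. Therefore

$$\Big|\psi(1)-1-\gamma\langle D\rangle-\frac\gamma2\langle D^2\rangle+\frac{\gamma(1-\gamma)}2\langle D\rangle^2\Big|\le2\gamma\langle|D|^3e^{2|D|}\rangle .$$

Take $y=V_1/\sqrt n$ or $y=G/\sqrt n$. In both cases the linear term has mean zero. The right side has mean $O(\gamma\beta^3n^{-3/2})$, because $\beta\le\sqrt n$. The means of the quadratic terms differ between the two cases by $O(\gamma\beta^2\zeta/n)$. Also, $\mathbf E\psi(1)\ge1$ by Jensen's inequality. It follows that, for every $z$,

$$\mathbf EF(z+V_1/\sqrt n)\le\Big(1+C\gamma\Big(\frac{\beta^2\zeta}n+\frac{\beta^3}{n^{3/2}}\Big)\Big)\,\mathbf EF(z+G/\sqrt n).$$

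Now replace the $n$ summands one at a time by independent copies of $G/\sqrt n$. $\square$

## 3 Generalization Bounds for Model Selection

We treat fixed predictors first, and then general learning algorithms. It suffices to prove each asymptotic claim along a further subsequence of any given subsequence. We may therefore assume that $r/(r+t)$ converges, and that each of $r$ and $t$ either stays bounded or tends to infinity.

### 3.1 Fixed predictors

Let $m=\lceil\sqrt{nr}\rceil$ and $n'=n-m$. Let $\hat\Sigma$ be four times the covariance matrix of the empirical distribution of the first $m$ loss vectors. Its diagonal entries are at most $1$. Define

$$\hat k=\arg\min_k\Big[\frac1{n'}\sum_{i>m}\ell_{ik}+\frac{c_k(\hat\Sigma)}{2\sqrt{n'}}\Big]. \tag{6}$$

This rule does not involve $\delta$.

**Theorem 2.** *Under (1), the accuracy of (6) for fixed predictors is at most $(1+o(1))B(r,t)/\sqrt{2n}$.*

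*Proof.* Let $j$ minimize $R_j$. Put $V_{ik}=2(R_k-\ell_{ik})$ and $S=n'^{-1/2}\sum_{i>m}V_i$. By (6),

$$R_{\hat k}-R_j\le\frac{\Delta_j(S;c(\hat\Sigma))}{2\sqrt{n'}},\qquad n'\sim n. \tag{7}$$

Suppose first that $t/r\to\infty$. By Hoeffding's inequality, $\max_k|S_k|\le\sqrt{2(t+\ln2N)}$ with probability at least $1-\delta$. The range of $c(\hat\Sigma)$ is $O(\sqrt r)$. So the numerator in (7) is at most $(2+o(1))\sqrt{2t}$, as required.

Otherwise $t=O(r)$ and $r\to\infty$. Let $\zeta=(r/m)^{1/4}$, which tends to $0$. The empirical means of all losses and of all their pairwise products, over the first $m$ rounds, are within $\zeta$ of their expectations except with probability

$$4N^2e^{-2\sqrt{mr}}=o(\delta).$$

On that event, each entry of $\hat\Sigma$ is within $12\zeta$ of the corresponding entry of the covariance of $V_1$.

Condition on such a first part of the sample. Choose $\lambda$ as in the proof of Theorem 1, with $t+\ln2$ in place of $t$. Then $\lambda=O(\sqrt r)$. Let $\beta/\sqrt r\to\infty$ so slowly that $\beta\le\sqrt{n'}$ and the error terms in Lemma 4 are $o(\sqrt r)$. By Lemma 4, (5) and Markov's inequality,

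$$\Delta_j(S;c(\hat\Sigma))\le\sqrt2\,B(\ln2N,t+\ln2)+\omega+o(\sqrt r)$$

except with conditional probability $\delta/2$. The right side is $(1+o(1))\sqrt2B(r,t)$, uniformly over problems. $\square$

The lower bounds combine two standard devices from information theory: the change of measure in sphere-packing bounds [15], and soft covering [10]. In the next lemma, everything except $\kappa$ and $v$ may depend on $n$. Events may also depend on an independent random seed.

**Lemma 5.** *Fix $\kappa\in(0,1)$ and $v>0$. Let $y\to\infty$ with $y=o(n)$, and put $u=(1-\kappa)\sqrt{2y/(nv)}$. Suppose that $|f|\le4$, $\mathbf E_Qf=0$ and $\mathbf E_Qf^2\to v$.*

*(a) If $dP=(1+uf)\,dQ$ and $\liminf Q^n(E)>0$, then $P^n(E)>e^{-y}$ for large $n$.*

*(b) Let $f_k$, $k\in\Gamma$, be such functions, with $|\Gamma|=\Omega(e^y)$. Suppose that under $Q$ they are conditionally i.i.d. and conditionally centered given a variable $\xi$. If $dQ_k=(1+uf_k)\,dQ$, then the total variation distance between $|\Gamma|^{-1}\sum_kQ_k^n$ and $Q^n$ tends to $0$.*

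*Proof.* Let $\Lambda=\prod_i(1+uf(Z_i))$. Each term $\ln(1+uf)$ has mean $-(v/2+o(1))u^2$ under $Q$, and $(v/2+o(1))u^2$ under $P$. Its variance is $O(u^2)$ under both. By Chebyshev's inequality, $y^{-1}\ln\Lambda$ tends in probability to $-(1-\kappa)^2$ under $Q^n$, and to $(1-\kappa)^2$ under $P^n$.

Part (a) follows from $P^n(E)\ge e^{-(1-\kappa)y}(Q^n(E)-o(1))$.

For (b), the ratios $\Lambda_k$ are conditionally independent with mean $1$, given $\xi_1,\dots,\xi_n$. Split each of them according to whether it exceeds $T=e^{(1-\kappa)y}$, and center both parts conditionally. This gives

$$\mathbf E_{Q^n}\Big|\frac1{|\Gamma|}\sum_k\Lambda_k-1\Big|\le\sqrt{T/|\Gamma|}+2\max_kQ_k^n(\Lambda_k>T)\to0.\qquad\square$$

In all our constructions the label is $Y=1$ and the loss is zero-one. Fixed predictor $k$ outputs a coordinate $X[k]\in\{\pm1\}$, so its loss is $(1-X[k])/2$.

**Theorem 3.** *Under (1), every selector has accuracy at least $(1-o(1))B(r,t)/\sqrt{2n}$ for fixed predictors, even if it knows $\delta$.*

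*Proof.* Fix $\rho\in[0,1)$ and $\kappa\in(0,1)$. Split the predictors into groups $\Gamma_+$ and $\Gamma_-$, each of size at least $\lfloor N/2\rfloor$. Under $Q$, let $\xi$ be a uniform sign. Given $\xi$, let the $X[k]$ be independent, with mean $\pm\rho\xi$ for $k\in\Gamma_\pm$.

One of the groups is selected with $Q^n$-probability at least $1/2$. By symmetry, suppose that it is $\Gamma_-$, and let $E=\{\hat k\in\Gamma_-\}$.

First we hide a good predictor in $\Gamma_+$. For $j\in\Gamma_+$, put

$$dQ_j=\big(1+u(X[j]-\rho\xi)\big)dQ,\qquad u=(1-\kappa)\sqrt{\frac{2r}{n(1-\rho^2)}} .$$

By Lemma 5(b), some $j$ has $Q_j^n(E)\ge1/2-o(1)$. If $r$ is bounded, take $u=0$ instead, and the same conclusion holds.

Next we use the confidence level. Under $Q_j$, the variable $T=X[j]+\rho\xi$ has mean $u(1-\rho^2)$ and variance $1+3\rho^2+o(1)$. Put

$$dP=\big(1+u'(T-\mathbf E_{Q_j}T)\big)dQ_j,\qquad u'=(1-\kappa)\sqrt{\frac{2t}{n(1+3\rho^2)}} .$$

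By Lemma 5(a), $P^n(E)>\delta$ for large $n$. If $t$ is bounded, take $u'=0$ and use $\delta\le1/4$.

The density $dP/dQ$ depends only on $(\xi,X[j])$. Hence $\mathbf E_PX[k]=-\rho\,\mathbf E_P\xi$ for every $k\in\Gamma_-$, and

$$R_k-R_j=\tfrac12\mathbf E_PT=\frac{(1-\kappa)\big(\sqrt{(1-\rho^2)r}+\sqrt{(1+3\rho^2)t}\,\big)+o(\sqrt{r+t})}{\sqrt{2n}} .$$

The error term absorbs any summand dropped above. On $E$, the excess risk is at least this gap.

The sum of square roots equals $B(r,t)$ at $\rho=0$ if $r\ge9t$, and at $\rho^2=(9t-r)/(9t+3r)$ otherwise. Let $\rho$ approach the limit of these values, and let $\kappa\to0$. $\square$

The gain of (6) over the usual bound has a simple worst case.

**Proposition 1.** *For all $r,t>0$,*

$$B(r,t)<\sqrt{r+t}+\sqrt t\le\sqrt{9/8}\;B(r,t),$$

*with equality on the right exactly when $r=3t$.*

*Proof.* If $r\ge9t$, then $0<\sqrt{r+t}-\sqrt r\le\sqrt r/18$, and $(19/18)^2<9/8$. If $r<9t$, squaring twice reduces the left inequality to $r<24t$. The right inequality is then the Cauchy–Schwarz bound $(\sqrt{r+t}+\sqrt t)^2\le\frac32(r+3t)$, which is an equality exactly when $r=3t$. $\square$

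### 3.2 Learning algorithms

A sequential algorithm obeys the same Hoeffding bound as a fixed predictor. Selecting among such algorithms is nevertheless harder, because the identity of the best one depends on the data.

**Theorem 4.** *Under (1), the best accuracy of a selector for $N$ arbitrary learning algorithms is $(1+o(1))\,2\sqrt{r+t}/\sqrt{2n}$. It is attained by minimizing $\hat L_n(k)$.*

*Proof.* The conditional Hoeffding inequality [17, Theorem 1] states that $\mu_n(k)-\hat L_n(k)/n\ge\sqrt{x/(2n)}$ has probability at most $e^{-x}$. Apply it to the losses $\ell$ and $1-\ell$, with $x=t+\ln2N$. A union bound gives the upper bound.

For the lower bound, fix $\kappa\in(0,1)$ and put

$$\varepsilon=(1-\kappa)\sqrt{2(r+t)/n},\qquad n_1=n-\lceil\varepsilon n\rceil,\qquad M=\lfloor N/2\rfloor .$$

Let $X[1],\dots,X[M]$ be independent signs with means $\theta_k\varepsilon$, where $\theta$ is uniform on $\{\pm1\}^M$. Write $D_k=\sum_{i\le n_1}X_i[k]$, and call $k$ *undecided* if $|D_k|\le1/(4\varepsilon)$.

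We attach two algorithms to each $k$. In the first $n_1$ rounds, they predict $X[k]$ and $-X[k]$ respectively. Afterwards both predict $1$ if $k$ is undecided, and $-1$ otherwise. If $N$ is odd, add an algorithm that always predicts $-1$.

Suppose that some index is undecided. The best algorithms are then those that start with $\theta_kX[k]$ for an undecided $k$. Every other algorithm has excess risk at least $\varepsilon n_1/n\sim\varepsilon$.

Given the data, the posterior odds of $\theta_k=1$ are $((1+\varepsilon)/(1-\varepsilon))^{D_k}$. For undecided $k$ and large $n$, they lie in $[1/2,2]$. So any selector misses the best algorithms with conditional probability at least $1/3$.

It remains to estimate the probability $p$ that a given index is undecided. For $z$ of the same parity as $n_1$,

$$\Pr[D_k=z\mid\theta]=2^{-n_1}\binom{n_1}{(n_1+z)/2}(1-\varepsilon^2)^{n_1/2}\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{\theta_kz/2}.$$

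Since $1\ll1/\varepsilon\ll\sqrt n$, summing over $|z|\le1/(4\varepsilon)$ gives

$$p=\Omega\Big(\frac{(1-\varepsilon^2)^{n/2}}{\varepsilon\sqrt n}\Big)\ge\exp\big(-((1-\kappa)^2+o(1))(r+t)\big).$$

Hence $Mp/\delta\to\infty$. The indices are independent, so the selector fails with probability at least $\frac13Mp/(1+Mp)$. As $\delta\le1/4$, this exceeds $\delta$ once $Mp>12\delta$. The same then holds for some fixed $\theta$. Finally, let $\kappa\to0$. $\square$

*Remark 2.* When $t=o(r)$, Theorems 2 and 4 show that selection among sequential algorithms needs asymptotically four times as many examples as selection among fixed predictors.

## 4 Lower Bounds for Monotone Aggregation

We return to fixed predictors, and now allow a rule to output a distribution $w$, with risk $\sum_kw(k)R_k$.

Call a rule *monotone* if it outputs $w_n$ or $\frac1n\sum_{i=0}^{n-1}w_i$, where the distributions $w_i$ satisfy

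$$\hat L_i(k)<\hat L_i(l)\ \Longrightarrow\ w_i(k)\ge w_i(l).$$

Each $w_i$ may depend on the entire sample. Minimizing the total loss is monotone. So is Hedge with a uniform prior, $w_i(k)\propto e^{-\eta\hat L_i(k)}$, for any $\eta\ge0$ chosen in hindsight. In particular, this covers the choice made in [17, Theorem 10].

**Theorem 5.** *Assume (1) and $N\to\infty$. The best accuracy of a monotone rule for fixed predictors is*

$$(1+o(1))\,\frac{\sqrt{r+t}+\sqrt t}{\sqrt{2n}} .$$

*It is attained by minimizing the total loss, and also by averaged Hedge with $\eta=\sqrt{8(r+t+\ln2)/n}$.*

*Proof.* Put $t'=t+\ln2$, and let $j$ be a best predictor. With probability at least $1-\delta/2$, we have $\hat L_n(j)/n\le R_j+\sqrt{t'/(2n)}$. For the upper bound it suffices to show that, with probability at least $1-\delta/2$, the risk of the output is at most

$$\hat L_n(j)/n+\sqrt{(r+t')/(2n)} .$$

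For the minimizer this is a union bound. For Hedge we follow [17, Lemma 8]. By Hoeffding's lemma,

$$\frac1N\sum_ke^{-\eta\hat L_m(k)}\cdot\exp\Big(\eta\sum_{i<m}\sum_kw_i(k)R_k-\frac{m\eta^2}8\Big)$$

is a supermartingale in $m$, starting at $1$. Apply Markov's inequality at $m=n$, and keep only the term $j$ of the first sum.

For the lower bound, fix $\rho\in[0,1)$ and $\kappa\in(0,1/2)$. Under $Q$, let $X[1]=\xi$ be a sign with mean $\alpha$, where

$$(1+\rho)\alpha=(1-2\kappa)\sqrt{2r(1-\rho^2)/n}.$$

Given $\xi$, let $X[2],\dots,X[N]$ be independent with mean $-\rho\xi$. For $k\ge2$, define

$$dQ_k=\big(1+u(X[k]+\rho\xi)\big)dQ,\qquad u=(1-\kappa)\sqrt{\frac{2r}{n(1-\rho^2)}} .$$

Under $Q_k$, the difference $X[k]-X[1]$ has mean $\kappa\sqrt{2r(1-\rho^2)/n}$. By Kolmogorov's maximal inequality, with $Q_k^n$-probability $1-O(1/r)$,

$$\hat L_i(k)<\hat L_i(1)\quad\text{for all }\kappa n\le i\le n. \tag{8}$$

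Split $\{2,\dots,N\}$ into $\lceil1/\kappa\rceil$ groups of nearly equal size. Let $E$ be the event that every group contains an index satisfying (8). Lemma 5(b), applied to each group, gives $Q^n(E)\to1$.

On $E$, monotonicity forces $w_i(1)\le\kappa$ for all $i\ge\kappa n$. So every monotone rule outputs a distribution with $w(1)\le2\kappa+1/n$.

Now put $dP=(1+u'(\xi-\alpha))\,dQ$, where $u'=(1-\kappa)\sqrt{2t/n}$. By Lemma 5(a), $P^n(E)>\delta$ for large $n$. If $t$ is bounded, take $u'=0$ instead. Under $P$, every $k\ge2$ satisfies

$$R_k-R_1=\frac{1+\rho}2\,\mathbf E_P\xi\ge\frac{(1-2\kappa)\big(\sqrt{(1-\rho^2)r}+(1+\rho)\sqrt t\,\big)-o(\sqrt{r+t})}{\sqrt{2n}} .$$

On $E$, the excess risk is at least $1-2\kappa-1/n$ times this gap. The sum in parentheses equals $\sqrt{r+t}+\sqrt t$ at $\rho^2=t/(r+t)$. Let $\rho$ approach the limit of this value, and let $\kappa\to0$. $\square$

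*Remark 3.* If $N$ is bounded, then $B(r,t)\sim\sqrt{r+t}+\sqrt t$. Together with Theorem 3, this shows that minimizing the total loss has the accuracy stated in Theorem 5 throughout (1).

## 5 Conclusion

In the range (1), we determined the leading constant for model selection at high confidence. For arbitrary sequential algorithms, the total loss criterion considered in [4, 17] is asymptotically minimax. For fixed predictors it is not. A penalty computed from their covariance is optimal at all of these confidence levels at once, and it saves up to one ninth of the sample. No selector saves more. When $N\to\infty$, tuning the learning rate of Hedge with a uniform prior gives no such saving in the worst case.

These results are of first order. They do not cover $r+t$ proportional to $n$, and the lower bounds apply to mixtures of predictors only when the rule is monotone.
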